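# A CONVERSE TO THE FRADKOV–YAKUBOVICH THEOREM: LOSSLESS S-PROCEDURES AND HIDDEN HERMITIAN STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear space of real functions is called $m$-lossless if the S-procedure is lossless whenever the objective and $m$ regular inequality constraints are taken from it. Hermitian forms in real, complex or quaternionic matrix variables with sufficiently many columns are known to have this property. A converse is proved. Every $m$-lossless space of quadratic forms in $d$ real variables that contains a positive definite form has a subspace of codimension at most $2(m-1)d$ consisting of sums of such Hermitian forms, plus a term in separate variables that does not affect nonnegativity. For $m=2$ this gives a hidden complex structure. A similar theorem holds for nonquadratic functions that are of class $C^2$ near a nondegenerate global minimum of one of them, provided that the space contains the constants and local coordinates. In both settings the largest dimension of an $m$-lossless space is found asymptotically for every $m$.

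Bibliography: 19 titles.

## Introduction

We return to the question studied by Yakubovich [1] and by Fradkov and Yakubovich [2]. For real functions $F,G_1,\dots,G_m$ on a set $X$, compare the assertions

$$F(x)\ge0\quad\text{whenever}\quad G_1(x)\ge0,\dots,G_m(x)\ge0, \tag{0.1}$$

$$F-\sum_{j=1}^m\tau_jG_j\ge0\ \text{ on } X\quad\text{for some }\tau_1,\dots,\tau_m\ge0. \tag{0.2}$$

The constraints are *regular* if all the $G_j$ are positive at some common point. We call a linear space of functions *$m$-lossless* if (0.1) implies (0.2) for all $F$ and all regular $G_1,\dots,G_m$ in it. Such a space is also lossless for fewer constraints.

Real quadratic forms make up a 1-lossless space [1], and complex Hermitian forms a 2-lossless space [2]. Both facts belong to a longer series. Let $K$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, and let $\beta=\dim_{\mathbb R}K$. The Hermitian $n\times n$ matrices $A$ over $K$ form a real space of dimension
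$$h_\beta(n)=n+\beta n(n-1)/2 .$$
The forms $\operatorname{Re}\operatorname{tr}\xi^*A\xi$ in a matrix variable $\xi\in K^{n\times\nu}$ make up an $m$-lossless space if

$$h_\beta(\nu+1)\ge m+2. \tag{0.3}$$

This follows from the rank reduction theorems of Au-Yeung and Poon [3], Barvinok [4], Pataki [5] and Faybusovich [6]. Related results for functionals with linear terms are due to Beck [7] and to Wang and Kılınç-Karzan [8].

In all these results losslessness comes from a symmetry of the forms. The necessary conditions known to us concern other questions: fixed constraints with an arbitrary objective [9–11], or a single triple of forms [12]. Here we ask whether a large space can be lossless for any reason other than symmetry.

DEFINITION. A space $H_0$ of quadratic forms on $\mathbb R^d$ is of *Hermitian type with blocks* $K_s^{n_s\times\nu_s}$ if there are linear coordinates $(y,\xi_1,\dots,\xi_r,z)$, with $\xi_s\in K_s^{n_s\times\nu_s}$, in which every $A\in H_0$ is

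$$A=\sum_s\operatorname{Re}\operatorname{tr}\xi_s^*A_s\xi_s+A_*(z),\qquad A_s=A_s^*. \tag{0.4}$$

We require that $A_*\ge0$ whenever all $A_s\ge0$, and that some form of $H_0$ has all $A_s$ positive definite. In particular, the matrices $A_s$ determine $A$.

We shall show (Theorem 2.1) that an $m$-lossless space of forms containing a positive definite form has a subspace of codimension at most $2(m-1)d$ which is of Hermitian type, with all blocks satisfying (0.3). The discarded part grows linearly in $d$, whereas the space itself may grow quadratically. For $m\ge2$ a linear loss cannot be avoided.

In §3 we obtain a corresponding result for smooth functions, with $\beta\nu\ge m$ in place of (0.3). It rests on a theorem about families of matrices whose least eigenvalue is always multiple. Kippenhahn [13] conjectured that a Hermitian pencil with a persistent multiple eigenvalue is reducible, and Laffey [14] disproved this. Theorem 3.1 shows that a symmetry does appear after at most $d$ linear conditions are imposed on the family. In §4 we determine asymptotically how large a lossless space can be.

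The constant rank argument in Lemma 1.1 is of the kind introduced by Flanders [15]. Landsberg [16] used related computations to find Clifford structures in degenerate systems of quadrics. The passage to second derivatives in Lemma 3.1 adapts Kuiper's method for tight immersions [17].

## §1. Components of a space of quadratic forms. The descent

Let $H$ be a linear space of quadratic forms on a finite-dimensional real space $E$. We identify forms with symmetric matrices. We call $H$ *definite* if it contains a positive definite form $P$. We denote by $\partial H$ the set of nonnegative forms in $H$ with nonzero kernel.

Let $\mathcal A$ be the algebra generated by the operators $P^{-1}A$, $A\in H$, and let $\mathcal C$ be its commutant. These do not depend on $P$, since $Q^{-1}A=(P^{-1}Q)^{-1}P^{-1}A$. Both are closed under taking adjoints with respect to $P$.

By the theorems of Wedderburn and Frobenius, $E$ is a $P$-orthogonal sum of subspaces $E_t\cong K_t^{n_t\times\nu_t}$, which we call the *components* of $H$. The algebra $\mathcal A$ is the direct sum of the simple algebras $\mathcal A_t$ of left multiplications by $n_t\times n_t$ matrices. Likewise $\mathcal C$ is the direct sum of the algebras $\mathcal C_t$ of right multiplications by $\nu_t\times\nu_t$ matrices. Every form of $H$ is $\sum_t\operatorname{Re}\operatorname{tr}\xi_t^*A_t\xi_t$ with Hermitian $A_t$.

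Put $\kappa_t=\beta_t\nu_t$, and call $(\nu_t,\kappa_t)$ the *type* of $E_t$. Then $\kappa_t$ is the least real rank of a nonzero operator in $\mathcal A_t$, and $\nu_t$ is the greatest number of orthogonal nonzero idempotents in $\mathcal C_t$. Also $\dim\mathcal C_t=\nu_t\kappa_t$.

The kernel of a form in $H$ is $\mathcal C$-invariant, and so it splits along the components. After a unitary change of basis, a $\mathcal C$-invariant subspace $Y\subset E_t$ consists of the matrices supported in the first $p$ rows. We then say that $Y$ *has $p$ rows*. The space $H|_Y$ of restrictions to $Y$ has dimension at most $h_{\beta_t}(p)$. We call $Y$ *full* if equality holds and $Y$ is the kernel of a nonnegative form of $H$. The zero subspace is full. Let $p_t$ be the greatest number of rows of a full subspace of $E_t$.

We now define one *step of descent*. Let $\mathcal U$ be a nonempty relatively open subset of $\partial H$. Among the forms in $\mathcal U$ whose kernel has the least dimension $k$, choose $A_0$ so that
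$$H'=\{A\in H:\ \ker A\supset W\},\qquad W=\ker A_0,$$
has the least dimension. Let $E'$ be the $P$-orthogonal complement of $W$. Then $H'$ is a definite space of forms on $E'$, and we mark the objects attached to it by a prime. If $H$ is $m$-lossless, so is $H'$.

In suitable bases of $W$ and $E'$,

$$P=\begin{pmatrix}I&0\\0&P'\end{pmatrix},\qquad A_0=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad A=\begin{pmatrix}a&B^T\\B&C\end{pmatrix}\quad(A\in H). \tag{1.1}$$

Let $V$ be the space of all blocks $B\colon W\to E'$ that occur, and let $R\subset E'$ be the sum of their ranges. The next lemma is the source of the symmetry.

**LEMMA 1.1.**

(a) *Every nonzero $B\in V$ is injective, and $\mathcal A'V\subset V$.*

(b) *The elements of $V$ and of $\mathcal A'$, extended by zero, belong to $\mathcal A$.*

(c) $\dim H-\dim H'\le1+\dim R$.

(d) *The space $R$ is the direct sum of the spaces $R\cap E'_s$, and $\kappa'_s\ge k$ whenever $R\cap E'_s\ne0$.*

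PROOF. (a) Take $A\in H$, and let $\lambda(\varepsilon)=O(\varepsilon)$ be the least eigenvalue of $A_0+\varepsilon A$ relative to $P$. For small $\varepsilon$ the form
$$A_\varepsilon=A_0+\varepsilon A-\lambda(\varepsilon)P$$
lies in $\mathcal U$, so its kernel has dimension at least $k$. Its lower right block $C_\varepsilon=I+O(\varepsilon)$ is invertible. Hence the kernel has dimension exactly $k$, and the Schur complement vanishes:

$$\varepsilon a-\lambda(\varepsilon)I=\varepsilon^2B^TC_\varepsilon^{-1}B. \tag{1.2}$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we see that $a$ is scalar. Then (1.2) shows that $B^TC_\varepsilon^{-1}B$ is scalar, and in the limit $B^TB$ is scalar. Thus $B$ is zero or injective.

The kernel of $A_\varepsilon$ is the range of
$$J_\varepsilon=\begin{pmatrix}I\\-\varepsilon C_\varepsilon^{-1}B\end{pmatrix}.$$
Consider the linear map $\Lambda_\varepsilon\colon M\mapsto MJ_\varepsilon$ on $H$, and let $H''$ be a complement of $H'=\ker\Lambda_0$ in $H$. For small $\varepsilon$ the map $\Lambda_\varepsilon$ is injective on $H''$, with uniformly bounded inverse. By the choice of $A_0$ we have $\dim\ker\Lambda_\varepsilon\ge\dim H'$. Therefore $\Lambda_\varepsilon(H)=\Lambda_\varepsilon(H'')$.

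For $D\in H'$ we can thus write
$$\varepsilon^{-1}\Lambda_\varepsilon D=\begin{pmatrix}0\\-DC_\varepsilon^{-1}B\end{pmatrix}=\Lambda_\varepsilon M_\varepsilon$$
with $M_\varepsilon\in H''$ bounded. A limit point of $M_\varepsilon$ has lower left block $-DB$, so $DB\in V$. Since $A_0=I$ on $E'$, the matrices $D\in H'$ generate $\mathcal A'$. This proves (a).

(b) The matrices $\operatorname{diag}(I,0)$, $\operatorname{diag}(0,I)$ and $\operatorname{diag}(0,P')$ are polynomials in $P^{-1}A_0$. Multiplying $P^{-1}A$ by them isolates the blocks $B$ and $C$.

(c) The map $A\mapsto(a,B)$ has kernel $H'$, and $a$ is scalar. For a fixed nonzero $w\in W$, the map $B\mapsto Bw$ embeds $V$ in $R$.

(d) By (a), $R$ is $\mathcal A'$-invariant, which gives the splitting. If $R\cap E'_s\ne0$, the simple algebra $\mathcal A'_s$ acts faithfully on this subspace. So for $T\in\mathcal A'_s$ of rank $\kappa'_s$ there is $B\in V$ with $TB\ne0$. By (a), $TB$ is injective, whence $\kappa'_s\ge k$. ∎

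**LEMMA 1.2.** *Each $E_t$ is the direct sum of $W\cap E_t$ and the spaces $E_t\cap E'_s$. If $E_t\cap E'_s\ne0$, then $\nu'_s\ge\nu_t$ and $\kappa'_s\ge\kappa_t$. If, moreover, the two types coincide, then $p'_s\le p_t$, and this inequality is strict when $R\cap E'_s\ne0$.*

PROOF. By Lemma 1.1(b), the projections of the decomposition $E=W\oplus\bigoplus_sE'_s$ lie in $\mathcal A$. They therefore commute with the projections onto the $E_t$, which gives the first assertion. For the same reason $\mathcal C$ preserves $E'_s$, and it acts there by elements of $\mathcal C'_s$.

Let $E_t\cap E'_s\neq0$. The simple algebra $\mathcal A'_s$ acts on $E_t$ nontrivially, hence faithfully, by elements of $\mathcal A_t$. So $\kappa'_s\ge\kappa_t$. In the same way $\mathcal C_t$ embeds in $\mathcal C'_s$, so $\nu'_s\ge\nu_t$.

Suppose that the types coincide, and put $\beta=\beta_t$. The last embedding is then onto, by equality of dimensions. Thus $E'_s\subset E_t$, and $\mathcal C$ and $\mathcal C'$ induce the same algebra on $E'_s$. Let $Y\subset E'_s$ be full for $H'$ with $p=p'_s$ rows. Let $C\in H'$ be a nonnegative form whose kernel in $E'$ is $Y$.

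Consider the forms $C+\varepsilon P+D$ on $E'$, for small $\varepsilon$ and small $D\in H'$. They are positive definite on the $P$-orthogonal complement of $Y$. Their Schur complement $S(\varepsilon,D)$ corresponds to a self-adjoint operator on $Y$ commuting with $\mathcal C$, so it lies in a space of dimension $h_\beta(p)$. The derivative of $S$ in $D$ at $(0,0)$ is restriction to $Y$, which is onto. By the implicit function theorem, $S(\varepsilon,D_\varepsilon)=0$ for some $D_\varepsilon\to0$.

For $\varepsilon>0$ the form $C+\varepsilon P+D_\varepsilon$ on $W\oplus E'$ is block diagonal, nonnegative, and positive definite on $W$. Its kernel $Y_\varepsilon$ has the dimension of $Y$ and tends to $Y$. For small $\varepsilon$ it therefore lies in $E_t$, and $\dim H|_{Y_\varepsilon}\ge\dim H|_Y=h_\beta(p)$. So $Y_\varepsilon$ is full for $H$, and $p_t\ge p$.

Finally, let $R\cap E'_s\ne0$. By Lemma 1.1(a), some injective $B\in V$ has range in $E'_s$. Since $B$ commutes with $\mathcal C$, we have $W\subset E_t$. By Lemma 1.1(d), $W$ has one row.

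The algebra $\mathcal A'_s$ consists of all operators on $E'_s$ commuting with $\mathcal C$. Hence every $\mathcal C$-linear map $W\to Y$ has the form $TB$ with $T\in\mathcal A'_s$, and so belongs to $V$. These maps form a space of dimension $\beta p$. Restricting $P$, the forms with these off-diagonal blocks, and the forms of $H'$, we obtain
$$\dim H|_{W\oplus Y}\ge1+\beta p+h_\beta(p)=h_\beta(p+1).$$
Since $W\oplus Y$ is the kernel of $C$ in $E$, it is full. Thus $p_t\ge p+1$. ∎

Suppose now that certain types are declared *admissible*, in such a way that increasing $\nu$ and $\kappa$ preserves admissibility. Let $E^+$ be the sum of the admissible components and $E^-$ the sum of the others. The *descent* consists in repeating the step above with

$$\mathcal U=\{A\in\partial H:\ A\text{ is positive definite on }E^+\}, \tag{1.3}$$

as long as this set is nonempty. At every such step $W\subset E^-$, and hence $R\subset\mathcal AW\subset E^-$.

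**LEMMA 1.3.** *The descent ends in a subspace $H_0\subset H$ of Hermitian type with admissible blocks.*

PROOF. Each step lowers $\dim E$, so the descent ends. Consider the final space, for which (1.3) is empty. A form $A$ that is positive definite on $E^+$ is positive definite, since otherwise the segment from $P$ to $A$ would meet (1.3). Applying this to $A+\varepsilon P$, we see that nonnegativity on $E^+$ implies nonnegativity. We obtain (0.4) with $\xi$ in $E^+$, $z$ in $E^-$, and $y$ in the sum of the discarded kernels. ∎

## §2. Lossless spaces of quadratic forms (any number of constraints)

In this section a type is admissible if it satisfies (0.3). In terms of the even number
$$\sigma=2h_\beta(\nu+1)=(\nu+1)(\kappa+2),$$
this means that $\sigma\ge2m+4$.

**LEMMA 2.1.** *If $H$ is definite and $m$-lossless, then $p_t\le\nu_t$ for every inadmissible component.*

PROOF. We omit the index $t$. Suppose that $Y$ is full and has more than $\nu$ rows. Let $Y_1=K^{(\nu+1)\times\nu}$ consist of its first $\nu+1$ rows. Choose a basis $G_1,\dots,G_l$ of the traceless Hermitian matrices of order $\nu+1$, and regard its elements as forms on $Y_1$. By inadmissibility, $l\le m$.

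The matrices $\xi\xi^*$, $\xi\in Y_1$, are exactly the singular nonnegative matrices. Take a Hermitian $T$ with $\operatorname{Re}\operatorname{tr}G_jT>0$ for all $j$, and write $T-\lambda_{\min}(T)I=\xi\xi^*$. This shows that the constraints $G_j\ge0$ are regular.

For $\xi\neq0$ the matrix $\xi\xi^*$ is not scalar, so the numbers $G_j(\xi)$ do not all vanish. By compactness, for small $\varepsilon>0$ the form $F=\sum G_j-\varepsilon I$ is positive at all nonzero feasible points of $Y_1$. But every matrix $F-\sum\tau_jG_j$ has negative trace. So (0.2) fails on $Y_1$.

The subspace $Y_1$ is the kernel of a nonnegative form in $H|_Y$. Extend $F$ and the $G_j$ to elements of $H|_Y$, and add a large multiple of that form to $F$. By compactness, $F$ becomes positive at all nonzero feasible points of $Y$. Pass from $Y$ to $E$ in the same way. The restrictions to $Y_1$ have not changed. We have obtained forms in $H$ that satisfy (0.1) but not (0.2), a contradiction. ∎

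**THEOREM 2.1.** *Let $H$ be a definite $m$-lossless space of quadratic forms on $\mathbb R^d$. Then $H$ has a subspace $H_0$ of codimension at most $2(m-1)d$ which is of Hermitian type, with all blocks satisfying* (0.3). *Conversely, every space of Hermitian type whose blocks satisfy* (0.3) *is $m$-lossless.*

PROOF. Let $H_0$ be given by Lemma 1.3. To estimate its codimension, give each component the weight
$$w_t=\begin{cases}0,&E_t\text{ admissible},\\ 2m+3-\sigma_t+p_t,&E_t\text{ inadmissible},\end{cases}$$
and put $\omega(H)=\sum_tw_t\dim E_t$. For an inadmissible component, Lemma 2.1 gives
$$1\le w_t\le2m+2-(\nu_t+1)(\kappa_t+1)\le2m-2.$$
So $0\le\omega(H)\le2(m-1)d$. By Lemma 1.1(c), it suffices to prove that at each step

$$\omega(H)-\omega(H')\ge1+\dim R. \tag{2.1}$$

By Lemma 1.2, the left side equals

$$\sum_tw_t\dim(W\cap E_t)+\sum_{t,s}(w_t-w'_s)\dim(E_t\cap E'_s). \tag{2.2}$$

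The first sum is at least 1, because $0\ne W\subset E^-$. In the second, consider a pair with $E_t\cap E'_s\neq0$. If $E_t$ is admissible, so is $E'_s$, and both weights vanish. If $E_t$ is inadmissible, there are three cases.

1. If $E'_s$ is admissible, then $w'_s=0\le w_t-1$.
2. If $E'_s$ is inadmissible and of a different type, then $\sigma'_s-\sigma_t\ge\nu'_s+1$. This is immediate when $\kappa'_s>\kappa_t$. Otherwise $\nu'_s>\nu_t$, and the difference is at least $\kappa'_s+2>\nu'_s+1$. Since $p'_s\le\nu'_s$ by Lemma 2.1, we again have $w'_s\le w_t-1$.
3. If the types coincide, Lemma 1.2 gives $w'_s\le w_t$, with strict inequality when $R\cap E'_s\ne0$.

Thus all terms in (2.2) are nonnegative. Moreover, $w_t-w'_s\ge1$ for every pair under consideration in which $E_t$ is inadmissible and $R\cap E'_s\neq0$. By Lemma 1.1(d) and the inclusion $R\subset E^-$, the sum of the spaces $E_t\cap E'_s$ over these pairs contains $R$. This proves (2.1).

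The converse is the known rank reduction [3–6], which we recall. Suppose that the constraints are regular and (0.2) fails. Then no convex combination of $F,-G_1,\dots,-G_m$ has all its matrices $A_s$ nonnegative. By the minimax theorem there is a tuple $Z=(Z_s)$ of nonnegative matrices with $F[Z]<0$ and all $G_j[Z]>0$, where $A[Z]=\sum_s\operatorname{Re}\operatorname{tr}A_sZ_s$.

Choose such a tuple with the least sum of ranks $r_s$. If $\sum_sh_{\beta_s}(r_s)>m+1$, some nonzero Hermitian perturbation supported on the ranges of the $Z_s$ preserves these $m+1$ values. Moving along it, in one direction or the other, lowers a rank. Hence $h_{\beta_s}(r_s)\le m+1$, and (0.3) gives $r_s\le\nu_s$. Writing $Z_s=\xi_s\xi_s^*$ and taking $z=0$, we get a point at which (0.1) fails. ∎

**COROLLARY 2.1.** *A definite 2-lossless space of quadratic forms on $\mathbb R^d$ has a subspace of codimension at most $2d$ whose elements, in common real-linear coordinates $(y,\zeta,z)$ with $\zeta\in\mathbb C^n$, are*
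$$\zeta^*\hat A\zeta+A_*(z).$$
*Here $\hat A$ is Hermitian, and $A_*\ge0$ whenever $\hat A\ge0$.*

PROOF. For $m=2$, condition (0.3) excludes only real blocks with one column. On a complex or quaternionic block, right multiplication by $i$ is a complex structure preserving all the forms. In a real block, combine two columns into a complex vector and move the others into $z$. ∎

REMARK. The separation argument of [2] shows that a space of forms is $m$-lossless if any $m+1$ of its forms map $\mathbb R^d$ onto a convex set. So these results are also converses to the convexity lemma of [2].

REMARK. For $m\ge2$ the codimension must be allowed to grow linearly in $d$. The diagonal forms make up a space that is lossless for every $m$, by linear programming duality. Let $H_0$ be a subspace of it as in Theorem 2.1. The nonnegative forms in $H_0$ make up a pointed polyhedral cone with at least $\dim H_0$ facets. On each facet the kernel grows by at least two dimensions, since all $\kappa_s\ge2$, and different facets involve different coordinates. Hence $\dim H_0\le d/2$. We do not claim that the factor $2(m-1)$ is optimal.

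## §3. Lossless spaces of smooth functions and of quadratic functionals

For a definite space $H$, let $\mu(H)$ be the least dimension of the kernel of a form in $\partial H$. Equivalently, it is the least multiplicity of the smallest eigenvalue, relative to $P$, of a form in $H$.

**THEOREM 3.1.** *Let $H$ be a definite space of forms on $\mathbb R^d$ with $\mu(H)\ge m$. Then $H$ has a subspace of codimension at most $d-m+1$ which is of Hermitian type, with*

$$\beta_s\nu_s\ge m\ \text{ for all }s,\qquad\sum_sn_s\beta_s\nu_s\le d-m. \tag{3.1}$$

PROOF. We first check that a step of descent preserves the hypothesis. Let $C\in\partial H'$. For $\varepsilon>0$ the least eigenvalue $\lambda$ of $C-\varepsilon A_0$ relative to $P$ is negative. The form $C-\varepsilon A_0-\lambda P\in\partial H$ is block diagonal and positive definite on $W$. Its block on $E'$ therefore has a kernel of dimension at least $m$. This block tends to $C$ as $\varepsilon\to0$, so the same is true of $C$.

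Now call a type admissible if $\kappa\ge m$. By Lemma 1.1(d), $R\subset(E')^+$ at every step.

Make one preliminary step with $\mathcal U=\partial H$. It lowers $\dim H$ by at most $1+\dim R$. After it, $\dim E'\le d-m$ and $\dim(E')^-\le d-m-\dim R$.

Then carry out the descent. At each of its steps, Lemma 1.2 shows that $(E')^+$ contains $E^+\oplus R$. Thus $\dim E^-$ falls by at least $1+\dim R$, which is at least the fall in $\dim H$. The total loss of dimension is at most $d-m+1$, and Lemma 1.3 completes the proof. ∎

DEFINITION. A linear space $\Phi$ of real functions on a set $X$ is a *smooth class in $d$ variables* if it contains the constants and functions $u_1,\dots,u_d,\rho$ with the following properties on the set $U=\{\rho<1\}$:

- $u=(u_1,\dots,u_d)$ maps $U$ onto an open neighborhood of $0$ in $\mathbb R^d$;
- every $F\in\Phi$ is a $C^2$ function of $u$;
- $\rho\ge|u|^2$, and $\rho=0$ where $u=0$.

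Nothing is assumed outside $U$. One example is any space of functions on a set $X\subset\mathbb R^d$ that are $C^2$ near a fixed interior point and include $1,x_1,\dots,x_d,|x|^2$. Another is any space of $C^2$ functions on a closed $d$-manifold that contains the constants and the coordinates of an embedding. In that case one uses a point farthest from the origin.

Let $\Phi_1\subset\Phi$ consist of the functions that vanish at $u=0$ together with their gradient. Its codimension is $d+1$. For $F\in\Phi_1$ write $F=Q_F(u)+o(|u|^2)$, where $Q_F$ is a quadratic form.

**LEMMA 3.1.** *Let $\Phi$ be an $m$-lossless smooth class. A function $F\in\Phi_1$ is nonnegative on $X$ if and only if $Q_F\ge0$. The map $F\mapsto Q_F$ is an isomorphism of $\Phi_1$ onto a definite space $H$ with $\mu(H)\ge m$.*

PROOF. Let $Q_F$ be positive definite. For small $\varepsilon>0$ we have $F\ge0$ wherever $\varepsilon-\rho\ge0$. So $F\ge\tau(\varepsilon-\rho)$ on $X$ for some $\tau\ge0$, and evaluation at $u=0$ gives $\tau=0$. The form $Q_\rho$ is positive definite. Applying what was just proved to $F+\varepsilon\rho$, we see that $Q_F\ge0$ implies $F\ge0$. The reverse implication is clear. Injectivity follows by considering $\pm F$.

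Suppose that $Q_F\ge0$ has a kernel of dimension $k$, where $1\le k\le m-1$. Let $w$ be the orthogonal projection of $u$ on this kernel. For some $M>0$ we have
$$MF-\rho+M|w|^2\ge0\quad\text{near }u=0 .$$
Choose linear forms $\ell_0,\dots,\ell_k$ of $w$ with $\sum\ell_j=0$ and $\min_j\ell_j\le-\sqrt{2M}\,|w|$. For small $t>0$ consider the $k+1\le m$ regular constraints
$$G_j=\ell_j+t-\rho/t\ge0 .$$
Their sum gives $\rho\le t^2$, and then $M|w|^2\le t^2/2$. So they imply $MF-\rho+t^2/2\ge0$. By losslessness,

$$MF-\rho+t^2/2\ge\sum\tau_jG_j\quad\text{on }X,\qquad\tau_j\ge0. \tag{3.2}$$

Evaluation at $u=0$ gives $\sum\tau_j\le t/2$.

Fix a small $w$ in the kernel, and let a bar denote the mean over the points $u=\pm w$. Then (3.2) yields $M\bar F-\bar\rho/2+t^2/2\ge0$. Letting $t\to0$, we get $M\bar F\ge|w|^2/2$. This contradicts $\bar F=o(|w|^2)$. ∎

**THEOREM 3.2.** *Let $\Phi$ be an $m$-lossless smooth class in $d$ variables. Then $m\le d$, and there are a subspace $\Phi_0$ of codimension at most $2d-m+2$ and an injective linear map $F\mapsto(A_s(F))$ from $\Phi_0$ to tuples of Hermitian matrices with the following properties.*

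(a) *The orders $n_s$ and the algebras $K_s$ satisfy* (3.1) *for some integers $\nu_s$.*

(b) *A function $F\in\Phi_0$ is nonnegative on $X$ if and only if all $A_s(F)\ge0$.*

(c) *There are nonnegative Hermitian matrices $Z_s(x)$, independent of $F$, such that*
$$F(x)=\sum_s\operatorname{Re}\operatorname{tr}A_s(F)Z_s(x),\qquad x\in X,\ F\in\Phi_0 .$$

PROOF. All the assertions except (c) follow from Lemma 3.1 and Theorem 3.1. By (b), evaluation at $x$ is a nonnegative functional on a space of Hermitian tuples that contains a positive definite tuple. By the M. Riesz extension theorem it extends to a nonnegative functional on all Hermitian tuples. This gives (c). ∎

For quadratic functionals the condition of Lemma 3.1 is also sufficient. Let $\Phi_H$ be the space of functions $A(x)+\langle b,x\rangle+c$ on $\mathbb R^d$, with $A\in H$ and arbitrary $b,c$.

**THEOREM 3.3.** *For a definite space $H$, the space $\Phi_H$ is $m$-lossless if and only if $\mu(H)\ge m$.*

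PROOF. Necessity follows from Lemma 3.1. For sufficiency we combine a perturbation along an eigenspace, as in [8], with the half-plane argument of [2, §2].

We may assume that $|x|^2\in H$. Let $q(x)\in H^*$ be evaluation at $x$. Let $\Gamma_1$ be the convex hull of $\{q(x):|x|=1\}$, and let $\Gamma$ be the closed pointed cone with base $\Gamma_1$.

An exposed point $e$ of $\Gamma_1$ is the image of all unit vectors in the kernel of some form in $\partial H$. Hence

$$q(w)=|w|^2e\quad\text{on some subspace } W\text{ of dimension }m. \tag{3.3}$$

Every extreme point of $\Gamma_1$ is a limit of exposed points [19, Theorem 18.6], so (3.3) holds for all extreme points.

The set $\mathcal K=\{(x,q(x)+Y):x\in\mathbb R^d,\ Y\in\Gamma\}$ is closed and convex. It contains no line, and $x$ is constant on each of its half-lines. Functions in $\Phi_H$ extend to affine functions on $\mathcal K$. Suppose that (0.1) holds with regular constraints, and let $\mathcal K_0\subset\mathcal K$ be given by $G_j\ge0$. By the multiplier theorem of convex programming, it suffices to show that $F\ge0$ on $\mathcal K_0$. A closed convex set without lines is the convex hull of its extreme points and extreme half-lines [18], so we need only consider these.

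Take a point of $\mathcal K_0$ with $Y\neq0$. Then $Y-\varepsilon e\in\Gamma$ for some extreme point $e$ of $\Gamma_1$ and some $\varepsilon>0$. By (3.3), the points

$$\bigl(x+w,\ q(x+w)+Y+(\theta-|w|^2)e\bigr),\qquad w\in W,\ \theta\in\mathbb R, \tag{3.4}$$

depend affinely and injectively on $(w,\theta)$. They lie in $\mathcal K$ for small $(w,\theta)$. There are $m+1$ parameters, so some nonzero displacement of this kind preserves all the $G_j$. Consequently the extreme points of $\mathcal K_0$ have $Y=0$, and $F\ge0$ at them.

An extreme half-line starts at a feasible point $(x,q(x))$ and has direction $(0,Y)$. The displacement just found must be parallel to it, so $Y$ is a positive multiple of $e$. Thus the quadratic parts of the $G_j$ are nonnegative on $W$. The $m$ inequalities $\langle\nabla G_j(x),w\rangle\ge0$ have a nonzero solution in the $m$-dimensional space $W$. For this $w$ all the points $x+tw$, $t\ge0$, are feasible. Hence the quadratic part of $F$ is nonnegative at $w$. By (3.3), $F$ does not decrease along the half-line. ∎

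## §4. The largest lossless spaces and duality in extremal problems

Let $N(d,m)$ be the largest dimension of a definite $m$-lossless space of quadratic forms on $\mathbb R^d$. Let $\delta_m$ be the least value of $\beta\nu^2$ over $\beta\in\{1,2,4\}$ and $\nu\ge1$ satisfying (0.3). For $m=1,\dots,9$ these numbers are $1,2,4,4,8,8,8,9,16$.

**THEOREM 4.1.** *With an absolute constant in the remainder,*
$$N(d,m)=\frac{d^2}{2\delta_m}+O(md).$$

PROOF. An admissible block of real dimension $d_s=n_s\beta_s\nu_s$ has
$$h_{\beta_s}(n_s)\le \frac{d_s^2}{2\delta_m}+\frac{d_s}2 .$$
Since $\sum d_s\le d$, Theorem 2.1 gives the upper bound.

For the lower bound take the optimal $\beta,\nu$ and $n=\lfloor d/(\beta\nu)\rfloor$. The case $n=0$ is trivial. Otherwise the forms

$$\operatorname{Re}\operatorname{tr}\xi^*A\xi+(\operatorname{tr}A)|z|^2,\qquad\xi\in K^{n\times\nu},\ z\in\mathbb R^{d-n\beta\nu}, \tag{4.1}$$

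make up a definite $m$-lossless space. Its dimension is $h_\beta(n)=d^2/(2\beta\nu^2)+O(d)$. ∎

By [2, Theorem 3.1], a space containing the constants is $m$-lossless exactly when the duality relation
$$\inf_{G_j(x)\ge0}F(x)=\max_{\tau_j\ge0}\ \inf_{x\in X}\Bigl[F(x)-\sum_{j=1}^m\tau_jG_j(x)\Bigr]$$
holds for all regular problems with data in it. Let $M(d,m)$ be the largest dimension of a smooth class in $d$ variables with this property. Put
$$k_\beta=\beta\lceil m/\beta\rceil,\qquad g_m(e)=\max_{\beta=1,2,4}h_\beta(e/k_\beta),$$
$$c_1=\frac12,\qquad c_2=\frac14,\qquad c_m=\frac1{8\lceil m/4\rceil^2}\quad(m\ge3).$$

**THEOREM 4.2.** *Let $1\le m\le d$. The maximum $M(d,m)$ is attained by a space of quadratic functionals, and*

$$M(d,m)\le2d-m+2+g_m(d-m),\qquad M(d,m)=c_md^2+O(d), \tag{4.2}$$

*with an absolute constant in the remainder. For $m=1,\dots,5$, the inequality is an equality when $d=m+n\kappa$ with $n\ge5$, where $\kappa=1,2,4,4,8$, respectively.*

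PROOF. By Lemma 3.1 and Theorem 3.3,
$$M(d,m)=d+1+\max\{\dim H:\ H\text{ definite on }\mathbb R^d,\ \mu(H)\ge m\}.$$
Put $e=d-m$. The function $h_\beta(t)/t$ is increasing. So for blocks satisfying (3.1),
$$h_{\beta_s}(n_s)\le\frac{n_sk_{\beta_s}}{e}\,g_m(e),\qquad\sum_sn_sk_{\beta_s}\le e .$$
Together with Theorem 3.2, this gives the inequality in (4.2).

Comparing the three values of $\beta$ shows that $c_m=\max_\beta\beta/(2k_\beta^2)$. Hence $g_m(e)\le c_me^2+e/2$. The spaces (4.1) with $\nu=\lceil m/\beta\rceil$ have $\mu\ge m$ and give the matching lower bound.

For $m=1,\dots,5$ let $L$ be $\mathbb R^n$, $\mathbb C^n$, $\mathbb H^n$, $\mathbb H^n$, $\mathbb H^{n\times2}$, respectively. On $L$ there are $m-1$ anticommuting skew-symmetric orthogonal operators $J_2,\dots,J_m$ that commute with the left multiplications. For $m\le4$ take right multiplications by imaginary units. For $m=5$ take right multiplications by
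$$\operatorname{diag}(i,-i),\quad\operatorname{diag}(j,-j),\quad\operatorname{diag}(k,-k),\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Let $H$ consist of the matrices
$$\begin{pmatrix}aI_m&B_x^T\\B_x&C\end{pmatrix},\qquad B_x=(x,J_2x,\dots,J_mx),$$
where $a\in\mathbb R$, $x\in L$, and $C$ is left multiplication by a Hermitian matrix.

Consider a singular nonnegative matrix of this kind. If $C$ is invertible, then $B_x^TC^{-1}B_x=\langle C^{-1}x,x\rangle I_m$, so the kernel has dimension $m$. If $Cv=0$ with $v\ne0$, then the kernel contains the $m$ orthogonal vectors $v,J_2v,\dots,J_mv$. Thus $\mu(H)\ge m$.

Finally, $\dim H=1+e+h_\beta(n)$, where $\beta$ is the dimension of the division algebra used. Direct comparison gives $h_\beta(n)=g_m(e)$ for $n\ge5$. ∎

REMARK. For $m=1$ the bound (4.2) equals $(d+1)(d+2)/2$, which corresponds to Kuiper's bound [17]. For $m=2$ and $m=4$ the extremal spaces just constructed are the complex and quaternionic quadratic functionals. For the other two values of $m$, and $n\ge5$, we obtain
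$$M(4n+3,3)=2n^2+7n+5,\qquad M(8n+5,5)=2n^2+15n+7 .$$
For large $m$ the coefficient of $d^2$ is asymptotic to $1/(4m)$ in Theorem 4.1 and to $2/m^2$ in Theorem 4.2. The two coefficients agree for $m\le2$, where the passage from forms to functionals in [2] loses nothing. For many constraints, allowing arbitrary linear terms reduces the coefficient by a factor of order $m$.

## BIBLIOGRAPHY

1. V. A. Yakubovich, *The S-procedure in nonlinear control theory*, Vestnik Leningrad. Univ. 1971, no. 1, 62–77.
2. A. L. Fradkov and V. A. Yakubovich, *The S-procedure and duality relations in nonconvex problems of quadratic programming*, Vestnik Leningrad. Univ. 1973, no. 1; English transl. in Vestnik Leningrad Univ. Math. 6 (1979).
3. Y. H. Au-Yeung and Y. T. Poon, *A remark on the convexity and positive definiteness concerning Hermitian matrices*, Southeast Asian Bull. Math. 3 (1979), 85–92.
4. A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. 13 (1995), 189–202.
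5. G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998), 339–358.
6. L. Faybusovich, *Jordan-algebraic approach to convexity theorems for quadratic mappings*, SIAM J. Optim. 17 (2006), 558–576.
7. A. Beck, *Quadratic matrix programming*, SIAM J. Optim. 17 (2007), 1224–1238.
8. A. L. Wang and F. Kılınç-Karzan, *On the tightness of SDP relaxations of QCQPs*, Math. Program. 193 (2022), 33–73.
9. R. Hildebrand, *Spectrahedral cones generated by rank 1 matrices*, arXiv:1409.4781.
10. G. Blekherman, R. Sinn and M. Velasco, *Do sums of squares dream of free resolutions?*, arXiv:1607.03551.
11. C. J. Argue, F. Kılınç-Karzan and A. L. Wang, *Necessary and sufficient conditions for rank-one generated cones*, arXiv:2007.07433.
12. T. N. Hoang and H. Q. Nguyen, *Hidden convexity of the joint range of three quadratic forms and applications*, arXiv:2610.30706.
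13. R. Kippenhahn, *Über den Wertevorrat einer Matrix*, Math. Nachr. 6 (1951), 193–228.
14. T. J. Laffey, *A counterexample to Kippenhahn's conjecture on Hermitian pencils*, Linear Algebra Appl. 51 (1983), 179–182.
15. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962), 10–16.
16. J. M. Landsberg, *On degenerate secant and tangential varieties and local differential geometry*, Duke Math. J. 85 (1996), 605–634.
17. N. H. Kuiper, *Minimal total absolute curvature for immersions*, Invent. Math. 10 (1970), 209–238.
18. V. L. Klee, *Extremal structure of convex sets*, Arch. Math. 8 (1957), 234–240.
19. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
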